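# The size of networks that enforce non-follower constraints, with an application to pricing in capacitated arc routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In branch-and-price for the capacitated arc-routing problem (CARP), a follower decision is enforced by modifying the sparse pricing network. A non-follower decision is enforced by a second task set with 2-loop elimination, which requires the forbidden pairs to form disjoint cliques. We ask how large a modified network must be to enforce non-follower constraints by itself. The networks considered consist of copies of vertices and edges together with shortest-path shortcuts, and they must be correct for all non-negative deadheading costs. For a street network with $m$ edges and clique constraints on $s$ required edges, the worst-case size is $\Theta(m\log(2+s^2/m))$. For $r$ arbitrary constraints, $O(m+(mr)^{2/3})$ arcs always suffice. For $r\le m^2/(8\ln^2m)$, this is optimal up to a factor $O((\log m)^{2/3})$, even on planar networks. As a consequence, $k$-loop-free pricing can be combined with arbitrary non-follower constraints without a second task set.

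*Keywords:* Constrained shortest paths; Branch-and-price; Capacitated arc-routing problem

## 1. Introduction

This paper builds on the works of Letchford and Oukil (2009) and Bode and Irnich (2012, 2014). The first showed that CARP routes can be priced directly on the street network, with one Dijkstra computation per load value. Bode and Irnich (2012) turned this into a branch-and-price algorithm whose last branching level decides whether two required edges are serviced consecutively.

The two branches are treated differently. In the follower branch, the network is modified and the pricing algorithm is left alone. In the non-follower branch, both edges receive a common task, and task-2-loops are forbidden. Bode and Irnich (2014) regard this as the only efficient implementation, and they develop $(k,2)$-loop elimination to combine it with $k$-loop elimination.

Having a common task is a transitive relation. Forbidding $\{a,b\}$ and $\{b,c\}$ in this way also forbids $\{a,c\}$, so the branching scheme must keep the forbidden pairs arranged in disjoint cliques. Node-routing transformations (Baldacci & Maniezzo, 2006; Bartolini, Cordeau, & Laporte, 2013) have no such restriction, because they represent each transition between two services by an arc. However, they need a quadratic number of arcs. The construction of Villeneuve and Desaulniers (2005) removes an explicit list of forbidden paths, whereas a single non-follower constraint forbids every deadheading path between two services.

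This leaves a question that, to our knowledge, has not been studied: *can non-follower constraints also be enforced by a network modification, and how large must the modified network be?*

Our contribution has two parts. Let $m$ be the number of edges of the street network.

First, we construct small networks. Clique constraints on $s$ required edges can be enforced with $O(m\log(2+s^2/m))$ arcs, and $r$ arbitrary constraints with $O(m+(mr)^{2/3})$ arcs. The second bound is linear for $r\le\sqrt m$ and subquadratic whenever $r=o(m^2)$. Thus plain binary branching on follower pairs is compatible with sparse pricing.

Second, we prove lower bounds for networks that are correct for all non-negative deadheading costs. The bound for cliques is optimal up to a constant. For $r\le m^2/(8\ln^2m)$, the bound for arbitrary constraints is optimal up to a factor $O((\log m)^{2/3})$. These results are unconditional, but they concern network size and do not bound the running time of arbitrary pricing algorithms.

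The closest work we know concerns rectifier networks, which realize a prescribed reachability relation without costs (Lupanov, 1956; Jukna & Sergeev, 2013). Kulikov, Mikhailin, Mokhov, and Podolskii (2019) show that a complete relation with few exceptions can be realized in size linear in the number of terminals and exceptions. This corresponds to a street network with a single junction. In general street networks, the sizes $m$ and $r$ interact. We borrow the random covers of Alon (1986), the separation of high and low degrees used by Alon, Yuster, and Zwick (1997), and Lupanov's counting method. We also use a covering argument in the spirit of Katona and Szemerédi (1967) and splicing arguments familiar from monotone computation (Jerrum & Snir, 1982).

Section 2 defines the networks, constructs them and analyzes the pricing problem. Section 3 presents the lower bounds, and Section 4 concludes.

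## 2. Pricing networks for non-follower constraints

### 2.1. Deadheading networks

Let $G=(V,E)$ be a connected undirected street network with $m$ edges and required edges $E_R\subseteq E$. We represent the depot by a dummy required loop, which is counted in $m$ and is never constrained. Deadheading consumes no capacity and has reduced costs $c\in\mathbb R^E_{\ge0}$; non-negativity is guaranteed in the master program of Bode and Irnich (2012). We write $d_c(u,v)$ for the resulting distances.

The non-follower constraints form a simple graph $N$ on $E_R$ with $r$ edges. The *degree* of a required edge is its degree in $N$. Let $S$ be the set of required edges of positive degree, and let $s=|S|\le2r$. An ordered pair $(e,f)$ is *allowed* if $e\ne f$ and $\{e,f\}\notin N$. Pairs $(e,e)$ are left to loop elimination. One additional task set expresses exactly those graphs $N$ that are disjoint unions of cliques.

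**Definition 1.** A *deadheading network* is a digraph $H$ in which every node $x$ lies over a vertex $\pi(x)\in V$. For each $e\in E_R$ and each end $v$ of $e$, it has two nodes $\mathrm{out}(e,v)$ and $\mathrm{in}(e,v)$ over $v$, and all these nodes are distinct. Every arc $(x,y)$ is of one of three types:

- a *connector*, with $\pi(x)=\pi(y)$ and cost $0$;
- a *copy* of an edge joining $\pi(x)$ and $\pi(y)$, with the cost of that edge;
- a *shortcut*, with cost $d_c(\pi(x),\pi(y))$.

The network is *exact* if the following hold for all $e,f\in E_R$ and all ends $u$ of $e$ and $v$ of $f$.

**(E1)** If $\{e,f\}\in N$, there is no path from $\mathrm{out}(e,u)$ to $\mathrm{in}(f,v)$.

**(E2)** If $(e,f)$ is allowed, then for every $c\ge0$ a shortest such path has cost $d_c(u,v)$.

The *size* of $H$ is its number of arcs. A set of vertices is a set of *roots* if every shortcut has an end over one of them. One Dijkstra computation per root gives the costs of all shortcuts.

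To obtain a pricing network, add the service arcs from $\mathrm{in}(e,u)$ to $\mathrm{out}(e,v)$ and from $\mathrm{in}(e,v)$ to $\mathrm{out}(e,u)$ for each genuine required edge $e=\{u,v\}$. A chain of edges merged by follower decisions becomes a service arc from an in-node of its first edge to an out-node of its last edge.

Among service sequences without 2-loops, (E1) and (E2) say that this network admits precisely those that respect $N$, each at its correct cost. Hence $k$-loop-free pricing for any $k\ge2$, and also elementary pricing, can be run on it without reference to $N$.

### 2.2. Rectangles and shortcuts

A *rectangle* is a pair $(A,B)$ of subsets of $E_R$ such that $N$ has no edge $\{e,f\}$ with $e\in A$ and $f\in B$. It *covers* the pairs in $A\times B$.

**Lemma 1.** *If $t$ rectangles cover all but $p$ allowed pairs, there is an exact network of size at most $6tm+4p$. Its shortcuts join the ends of the uncovered pairs.*

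*Proof.* For each rectangle $(A,B)$, create a bidirected copy of $G$. Connect the out-nodes of the edges in $A$ to this copy, and connect the copy to the in-nodes of the edges in $B$. This takes at most $6m$ arcs. For each uncovered allowed pair $(e,f)$, add at most four shortcuts from the out-nodes of $e$ to the in-nodes of $f$.

No arc enters an out-node or leaves an in-node. A path from an out-node to an in-node therefore is a shortcut or runs through a single copy of $G$. Both (E1) and (E2) follow. ∎

The two *base rectangles* $(E_R\setminus S,E_R)$ and $(E_R,E_R\setminus S)$ cover every pair outside $S\times S$. They already give an exact network of size at most $12m+4s^2$ with at most $2s$ roots.

**Example 1.** Suppose that $\{a,b\}$ and $\{b,c\}$ are the only constraints. They cannot be expressed by one task set. The base rectangles leave only $(a,c)$ and $(c,a)$ uncovered, so two copies of $G$ and eight shortcuts suffice.

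**Example 2.** Attach required edges $e_1,\dots,e_\sigma$ to one end of a long path and $f_1,\dots,f_\sigma$ to the other end. Forbid $\{e_i,f_j\}$ for all $i\ne j$, so that $r=\sigma(\sigma-1)$. Consider labels of equal load that have just serviced $e_1,\dots,e_\sigma$. None is dominated by the others, since only the $i$th can continue with $f_i$. Labeling on $G$ may therefore carry about $\sqrt r$ labels per load through every vertex of the path. Shortcuts bypass the path altogether.

### 2.3. Upper bounds on the network size

**Theorem 1.** *If $N$ is a disjoint union of cliques, there is an exact network of size $O(m\log(2+s^2/m))$.*

For general $N$, there is a trade-off at a degree threshold $\Delta$. About $\Delta$ copies of $G$ serve almost all pairs involving an edge of degree at most $\Delta$. At most $2r/\Delta$ edges have larger degree, and these can be joined by shortcuts. Balancing $m\Delta$ against $(r/\Delta)^2$ produces the exponent $2/3$.

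**Theorem 2.** *Let $N$ be arbitrary, with $r\ge1$.*

*(a) There is an exact network of size $O(m+(mr)^{2/3})$.*

*(b) For every integer $\tau\ge0$, there is an exact network with at most $\tau$ roots and size*
$$O\Big(m+\Big((mr)^{2/3}+\frac{mr}{\tau+\sqrt r}\Big)\log(r+1)\Big).$$

The networks in both theorems can be constructed in deterministic polynomial time. They do not depend on $c$, so they are built once per branch-and-bound node. The proofs of all theorems are given in Appendix A.

### 2.4. Complexity of the CARP pricing problem

Let the demands be positive integers and let $C$ be the vehicle capacity. The notation $\tilde O$ suppresses factors polylogarithmic in $m$.

**Theorem 3.** *Fix $k\ge2$. After the network has been constructed, the $k$-loop-free pricing problem with $r$ arbitrary non-follower constraints can be solved in time*
$$\tilde O\big(Cm+C(mr)^{2/3}+m\sqrt{Cr}\big).$$
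*If $s\le\min\{C,\sqrt m\}$, time $O(Cm\log m)$ suffices.*

For instance, if $r=m$ and $C\ge m^{1/3}$, the time per load value is $\tilde O(m^{4/3})$. This compares with $m^{3/2}$ for the labeling in Example 2 and $m^2$ for a complete network.

## 3. Lower bounds

In this section, $m$ is sufficiently large and all implied constants are absolute.

### 3.1. Constraints expressed by tasks

**Theorem 4.** *For every $s\le m$, there is an instance with at most $m$ edges and at most $s$ constrained edges, in which $N$ is a matching and every exact network has size $\Omega(m\log(2+s^2/m))$.*

Theorems 1 and 4 determine what the second task set saves. For fixed $k$, it increases the pricing effort only by a constant factor (Bode & Irnich, 2014). A network of linear size can always replace it when $s=O(\sqrt m)$. When $s\ge m^{1/2+\varepsilon}$ for a fixed $\varepsilon>0$, a factor $\Theta(\log m)$ in size is unavoidable in the worst case.

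### 3.2. Arbitrary constraints

**Theorem 5.** *Let $1\le r\le m^2/(8\ln^2m)$.*

*(a) There is a planar instance with at most $m$ edges and at most $r$ constraints in which every exact network has size $\Omega(m+(mr/\log m)^{2/3})$.*

*(b) For every integer $\tau\ge0$, there is such an instance in which every exact network with at most $\tau$ roots has size*
$$\Omega\Big(m+\Big(\frac{mr}{\log m}\Big)^{2/3}+\frac{mr}{(\tau+\sqrt r)\log m}\Big).$$

Thus, in this range of $r$, the whole trade-off in Theorem 2(b) is optimal up to logarithmic factors. In particular, without shortcuts the worst-case size is $m\sqrt r$ up to such factors.

### 3.3. More general arc costs

The exponent $2/3$ does not depend on nodes lying over vertices. A *generalized network* has in-nodes and out-nodes as before, but no map $\pi$. The cost of each arc may be any minimum of finitely many sums of edge costs, where empty sums and repeated terms are permitted. This includes every expression built from $0$ and the edge costs by $\min$ and $+$. Exactness is still defined by (E1) and (E2).

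**Theorem 6.** *The lower bound of Theorem 5(a) also holds for generalized networks, on instances that need not be planar.*

## 4. Conclusions

Non-follower constraints can be enforced by network modification alone. Among networks that are correct for all non-negative deadheading costs, the worst-case size for clique constraints is $\Theta(m\log(2+s^2/m))$. For arbitrary constraints with $r\le m^2/(8\ln^2m)$, it lies between $\Omega(m+(mr/\log m)^{2/3})$ and $O(m+(mr)^{2/3})$.

We have not closed the remaining logarithmic gap. The lower bounds also leave open whether smaller networks exist when the network may be rebuilt for each cost vector. No computational study has been carried out. The construction with two copies of $G$ from Section 2.2 is the natural first candidate for one.

## Appendix A. Proofs

### A.1. Proofs of Theorems 1 and 2

We always include the base rectangles, so only allowed pairs in $S\times S$ remain to be covered. Further rectangles are drawn by independent coin flips. Given any partial outcome, the probability that a pair stays uncovered is an explicit product. The method of conditional expectations therefore finds, in polynomial time, an outcome that leaves at most the expected number of pairs uncovered.

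*Proof of Theorem 1.* Assign each clique to $A$ or to $B$ by a fair coin. Then $(A,B)$ is a rectangle. An allowed pair in $S\times S$ has its members in different cliques, so it is covered with probability $1/4$. After $\lceil\log_{4/3}(1+s^2/m)\rceil$ independent draws, the expected number of uncovered allowed pairs is at most $s^2/(1+s^2/m)\le m$. Apply Lemma 1. ∎

**Lemma 2.** *For every integer $d\ge1$, there is a random rectangle that covers each allowed pair having a member of degree at most $d$ with probability at least $1/(11d)$.*

*Proof.* Put each required edge into $B$ independently with probability $p=1/(d+1)$. Let $A$ consist of the edges with no $N$-neighbor in $B$. Return $(A,B)$ or $(B,A)$, each with probability $1/2$.

Suppose that $(e,f)$ is allowed and $e$ has degree at most $d$. Since $f$ is not a neighbor of $e$, we have $(e,f)\in A\times B$ with probability at least $p(1-p)^d\ge\exp(-1)/(d+1)$. Half of this is at least $1/(11d)$. The case in which $f$ has degree at most $d$ is symmetric. ∎

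*Proof of Theorem 2(a).* Let $\Delta=2^J$ be the smallest power of two that is at least $\max\{1,(r^2/m)^{1/3}\}$. For $j=0,\dots,J$, draw $33\cdot2^j(J-j)$ rectangles from Lemma 2 with $d=2^j$. In total, at most $66\Delta$ rectangles are drawn.

Consider the allowed pairs whose smaller degree lies in $(2^{j-1},2^j]$. At most $4r/2^j$ edges have degree above $2^{j-1}$, so there are at most $16r^2/4^j$ such pairs. Each stays uncovered with probability at most $\exp(-3(J-j))\le8^{-(J-j)}$. Their expected contribution is thus at most
$$16\,r^2\Delta^{-2}\,2^{-(J-j)}.$$
In addition, at most $4r^2/\Delta^2$ pairs have both degrees above $\Delta$. Summing over $j$, the expected number of uncovered allowed pairs is at most $36r^2/\Delta^2$. Lemma 1 gives size $O(m\Delta+r^2/\Delta^2)=O(m+(mr)^{2/3})$. ∎

*Proof of Theorem 2(b).* For an integer $h\ge1$, call the $h$ edges of $S$ with largest degree *heavy* (all of $S$ if $s\le h$). Every other edge has degree at most $d=\lfloor2r/h\rfloor$.

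If $d\ge1$, draw $\lceil11d\ln(4r^2+1)\rceil$ rectangles from Lemma 2. As $s^2\le4r^2$, the expected number of uncovered allowed pairs with a non-heavy member is less than one. If $d=0$, the base rectangles cover all such pairs. In either case, $O(1+(r/h)\log(r+1))$ rectangles leave only pairs of heavy edges uncovered.

If $\tau<2\lceil\sqrt r\rceil$, take $h=\lceil\sqrt r\rceil$. For each heavy edge $e$, add the rectangle consisting of $\{e\}$ and its non-neighbors. No shortcut is needed, and the size is $O(m\sqrt r\log(r+1))$. This is within the stated bound because $\tau\le4\sqrt r$.

Otherwise, take $h=\min\{\lfloor\tau/2\rfloor,\lceil(mr)^{1/3}\rceil\}$ and use shortcuts for the heavy pairs. The ends of the heavy edges form at most $\tau$ roots. The size is $O(m+(mr/h)\log(r+1)+h^2)$, where
$$h^2=O((mr)^{2/3}),\qquad \frac{mr}{h}\le(mr)^{2/3}+\frac{6mr}{\tau+\sqrt r}.\qquad∎$$

### A.2. Proof of Theorem 3

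Bode and Irnich (2014, Section 2.4, Theorem 4) show that, for fixed $k$, labeling takes the time of $O(C)$ Dijkstra computations. Their analysis uses only that deadheading arcs have zero load and non-negative cost and that service arcs have positive integer load. We apply it to our pricing network with an empty second task set.

For an exact network of size $M$ with $\tau$ roots, the total time including the evaluation of shortcuts is
$$O\big(C(M+m)\log(M+m)+\tau m\log m\big).$$
For $r\ge1$, Theorem 2(b) with $\tau=\lceil\sqrt{Cr}\rceil$ gives the first claim. If $s\le\min\{C,\sqrt m\}$, the base rectangles give $M\le16m$ and $\tau\le2C$. This proves the second claim and covers $r=0$. ∎

### A.3. Witnesses

From now on, $H$ is an exact network of size $M$. In a star of required edges without constraints, every out-node needs an outgoing arc. This gives the term $\Omega(m)$ in Theorems 4–6. Since a sum of at most three terms is within a constant factor of their maximum, different instances may be used for the other terms.

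**Lemma 3.** *Let $(e,f)$ be allowed, and let $P$ be a simple path in $G$ from an end $u$ of $e$ to an end $v$ of $f$. Then $H$ has a path from $\mathrm{out}(e,u)$ to $\mathrm{in}(f,v)$ whose nodes lie over $P$ in the order of $P$, possibly with repetitions and omissions, and whose edge copies are copies of edges of $P$.*

*Proof.* Give the edges of $P$ cost $1$ and all others cost $m+1$. Then $P$ is the unique shortest $u$–$v$ walk. Take the path provided by (E2) and replace each arc by the walk in $G$ that it represents. The result has the same cost as $P$, so it equals $P$. ∎

We call such a path a *witness* for $P$. The required edges in the constructions below are pendant, and we use only their in-nodes and out-nodes over the vertex of attachment.

### A.4. Proof of Theorem 4

We may assume that $s^2/m$ exceeds a large constant. Let $\sigma=2^b$ be the largest power of two not exceeding $\min\{s/2,m^{2/3}\}$, and let $\ell=\lfloor m/(4\sigma)\rfloor$. Then $\ell\ge8b$ and $\sigma\ell\ge m/8$.

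**The instance.** The vertices are $(t,x)$ with layer $t\in\{0,\dots,\ell\}$ and $x\in\{0,1\}^b$. Join $(t,x_1\cdots x_b)$ to $(t+1,x_2\cdots x_b0)$ and $(t+1,x_2\cdots x_b1)$. Attach a required edge $e_x$ at $(0,x)$ and a required edge $f_x$ at $(\ell,x)$, and forbid $\{e_x,f_x\}$. With the depot loop, there are $2\sigma\ell+2\sigma+1\le m$ edges.

A word $\xi\in\{0,1\}^{\ell+b}$ defines the path $P_\xi$ through the vertices $(t,\xi_{t+1}\cdots\xi_{t+b})$. Write $\xi=(x,z,y)$, where $x$ and $y$ have length $b$. If $x\ne y$, the pair $(e_x,f_y)$ is allowed, and we fix a witness for $P_\xi$. Let $\xi$ be uniformly random.

**Long arcs.** An arc of $H$ from layer $t$ to layer $t+\lambda$ is *long* if $\lambda\ge b$ and *short* if $1\le\lambda<b$. Both ends of a long arc lie over $P_\xi$ with probability at most $\sigma^{-2}$, because they prescribe two disjoint blocks of $b$ bits. Hence
$$\Pr[\,x=y\text{ or the witness uses a long arc}\,]\le\eta:=\frac1\sigma+\frac M{\sigma^2}.\tag{1}$$

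**Short arcs.** For $2b\le t<\ell-2b$, let $K_t$ count the short arcs that lead from a layer at most $t$ to a layer at least $t+1$ and have both ends over $P_\xi$. By the range of $t$, this set of arcs depends only on $z$.

A short arc advancing by $\lambda$ layers has both ends over $P_\xi$ with probability at most $2^{-b-\lambda}$. It is counted for at most $\lambda$ values of $t$. Since $\lambda2^{-\lambda}\le1/2$,
$$\sum_t\mathbb E K_t\le\frac M{2\sigma}.\tag{2}$$

**Many arcs cross each layer.** Fix $z$ and $t$. The *pattern* of $x$ is the set of those $K_t$ arcs whose tails are reachable from the out-node of $e_x$. Suppose that $x\ne y$ have the same pattern. If the witness for $(x,z,y)$ used one of the $K_t$ arcs, its tail would also be reachable from $e_y$. Then $f_y$ would be reachable from $e_y$, contrary to (E1). The witness must therefore pass from layers at most $t$ to layers at least $t+1$ by a long arc.

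There are at most $2^{K_t}$ patterns, so independent uniform $x$ and $y$ have the same pattern with probability at least $2^{-K_t}$. By (1), $\mathbb E\,2^{-K_t}\le\eta$. Jensen's inequality gives $\mathbb EK_t\ge\log_2(1/\eta)$, and (2) yields
$$M\ge2\sigma(\ell-4b)\log_2(1/\eta).$$

Put $R=\sigma^2/m$. If $M<m\sqrt R$, then $\eta\le2/\sqrt R$. As $2\sigma(\ell-4b)\ge m/8$, we obtain
$$M\ge\min\Big\{m\sqrt R,\ \frac m8\log_2\frac{\sqrt R}2\Big\}.$$
Finally, $R\ge\min\{s^2/(16m),\,m^{1/3}/4\}$ and $s^2/m\le m$. Thus $\log R=\Omega(\log(s^2/m))$, which proves the theorem. ∎

### A.5. Proof of Theorem 5

For $r<12$, the term $\Omega(m)$ suffices, so assume $r\ge12$. Write $[\sigma]=\{1,\dots,\sigma\}$.

**Lemma 4.** *Let $12\le r\le\sigma^2/2$. There is a set $F\subseteq[\sigma]^2$ with $|F|\le r$ and the following property. If a digraph with $\sigma$ inputs and $\sigma$ outputs connects at least $\sigma^2/4$ input–output pairs but no pair of $F$, then it has more than $r/(100\ln\sigma)$ arcs.*

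*Proof.* Include each pair in $F$ independently with probability $r/(2\sigma^2)$. By Markov's inequality, $|F|>r$ has probability at most $1/2$.

Let $L=\lfloor r/(100\ln\sigma)\rfloor$. A digraph with at most $L$ arcs may be taken on a fixed set of $2\sigma+2L\le4\sigma^2$ nodes. Since $\sigma\ge5$, there are at most
$$(16\sigma^4+1)^L\le\sigma^{6L}\le\exp(r/16)$$
such digraphs. One that connects at least $\sigma^2/4$ pairs avoids $F$ with probability at most $\exp(-r/8)$. The probability that any of them does so is at most $\exp(-r/16)<1/2$. ∎

**The instance.** Let $\sigma$ be an integer with $\sqrt{2r}\le\sigma\le m/8$, and put $w=\lfloor m/(8\sigma)\rfloor\ge m/(16\sigma)$. Take a grid with rows $0,\dots,w$ and columns $1,\dots,2\sigma$, omitting the horizontal edges of row $0$. In row $0$, attach a required edge $e_i$ at column $i$ and a required edge $f_j$ at column $\sigma+j$, for $i,j\in[\sigma]$. Forbid $\{e_i,f_j\}$ for $(i,j)\in F$, with $F$ from Lemma 4. This instance is planar and has at most $4\sigma w+2\sigma+1\le m$ edges.

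For $(i,j)\notin F$ and $g\in[w]$, fix a witness $W_{ijg}$ for the path that descends column $i$ to row $g$, follows row $g$, and ascends column $\sigma+j$.

**Direct pairs.** Call $(i,j)$ *direct* if $H$ has a shortcut from a node over column $i$ to a node over column $\sigma+j$. There are at most $M$ direct pairs. If $H$ has at most $\tau$ roots, there are also at most $\tau\sigma$, because a root lies in only one column.

Suppose that fewer than $\sigma^2/4$ pairs are direct. Then more than $\sigma^2/4$ pairs are neither direct nor in $F$. Call them *ordinary*. For an ordinary pair, $W_{ijg}$ contains a node over row $g$, since otherwise it would use a shortcut between its two columns. By Lemma 3, its nodes over row $g$ are consecutive. The preceding node lies over column $i$, and the following node lies over column $\sigma+j$.

**One digraph per row.** Define a digraph $R_g$ with $\sigma$ inputs and $\sigma$ outputs. It contains the nodes of $H$ over row $g$ and the arcs between them. For every ordinary pair $(i,j)$, add an arc from input $i$ to the first node of $W_{ijg}$ over row $g$, and an arc from the last such node to output $j$. Parallel added arcs are identified.

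The digraph $R_g$ connects all ordinary pairs. Any path in it from input $i$ to output $j$ extends to a walk in $H$ from $e_i$ to $f_j$, so it connects no pair of $F$. By Lemma 4, it has more than $r/(100\ln\sigma)$ arcs.

Charge each arc between nodes over row $g$ to itself. Charge each input arc to an arc by which a corresponding witness enters row $g$. The tail of that arc determines $i$, and its head determines the entry node, so distinct input arcs receive distinct charges. Treat output arcs symmetrically. Over all rows, an arc of $H$ is charged at most once for the row of its head, as an inner or entering arc, and at most once for the row of its tail, as a leaving arc. Thus $2M>wr/(100\ln\sigma)$.

We have shown that
$$M\ge\frac{mr}{3200\,\sigma\ln m}\qquad\text{or}\qquad\text{at least }\sigma^2/4\text{ pairs are direct.}\tag{3}$$

**Choice of $\sigma$.** For (a), take $\sigma=\lceil(mr/\ln m)^{1/3}\rceil$. The assumption on $r$ gives $\sqrt{2r}\le\sigma\le m/8$. Both alternatives in (3) yield $M=\Omega((mr/\log m)^{2/3})$.

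For the last term in (b), take $\sigma=\max\{\lceil\sqrt{2r}\rceil,4\tau+1\}$. If $\sigma\le m/8$, the second alternative in (3) is impossible because $\tau\sigma<\sigma^2/4$. The first gives the required bound. If $\sigma>m/8$, then $\tau=\Omega(m)$. The last term in (b) is then $O(r/\log m)$ and is covered by (a). ∎

### A.6. Proof of Theorem 6

Assume $r\ge12$, and use $\sigma$, $w$ and $F$ as in the proof of Theorem 5(a). Take vertices $u_i$, $v_j$ and $h_g$, for $i,j\in[\sigma]$ and $g\in[w]$, with all edges $\alpha_{ig}=\{u_i,h_g\}$ and $\beta_{gj}=\{h_g,v_j\}$. Attach $e_i$ at $u_i$ and $f_j$ at $v_j$, and forbid the pairs in $F$. There are at most $m$ edges.

A walk in $H$ now includes a choice of one sum on each arc. Its *content* is the multiset of edges in these sums. We repeatedly use the following fact.

**(∗)** The content of any walk from $e_i$ to $f_j$ connects $u_i$ to $v_j$ in $G$.

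Indeed, the pair is allowed by (E1). Give the content cost $0$ and all other edges cost $1$. Then (E2) implies $d_c(u_i,v_j)=0$.

For $(i,j)\notin F$ and $g\in[w]$, give $\alpha_{ig}$ and $\beta_{gj}$ cost $1$ and all other edges cost $3$. By (E2) and (∗), there is a walk $W_{ijg}$ whose content consists of these two edges, once each. Call the arcs carrying them its $\alpha$-arc and its $\beta$-arc.

**Direct pairs.** Call $(i,j)$ *direct* if, for some $g$, the $\alpha$-arc of $W_{ijg}$ does not strictly precede its $\beta$-arc. Suppose that two such walks $W_{ijg}$ and $W_{i'j'g'}$ have the same $\beta$-arc.

Follow the second walk to the tail of that arc and the first walk from there on. The content is $\{\alpha_{ig},\beta_{gj}\}$, so (∗) gives $i'=i$. Next, follow the first walk through that arc and then the second walk. The only $\beta$-edge in the content is $\beta_{gj}$, so (∗) gives $j'=j$. Hence there are at most $M$ direct pairs.

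If $M\ge\sigma^2/4$, we are done. Otherwise, more than $\sigma^2/4$ pairs are ordinary, meaning neither direct nor in $F$.

**One digraph per hub.** For an ordinary pair, the *middle* of $W_{ijg}$ runs from the head of its $\alpha$-arc to the tail of its $\beta$-arc. Let $X_g$ be the set of nodes on all middles belonging to $g$.

The sets $X_g$ are disjoint. Splicing at a common node of $X_g$ and $X_{g'}$ gives content $\{\alpha_{ig},\beta_{g'j'}\}$, and (∗) forces $g=g'$. Moreover, an $\alpha$-arc determines $i$, as splicing at its tail shows. Likewise, a $\beta$-arc determines $j$, by splicing at its head.

Form $R_g$ from the subgraph of $H$ induced by $X_g$. For each ordinary pair, join input $i$ to the first node of its middle and the last node to output $j$, identifying parallel added arcs. As before, $R_g$ connects all ordinary pairs and no pair of $F$.

Across all the $R_g$, an arc of $H$ accounts for at most one inner arc, one input arc and one output arc. Lemma 4 gives $3M>wr/(100\ln\sigma)$, and therefore $M=\Omega((mr/\log m)^{2/3})$. ∎
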